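# A Logarithmic Gap Between Streaming and Offline Subset Coresets for M-Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Feldman, Lang and Rus moved a sampling-based coreset construction for $M$-estimators to insertion-only streams with $O(1)$ overhead in space. We show that this is impossible for general offline constructions, even with randomization and a stream that is fixed in advance. In our model, coresets are weighted subsets of the input and space is the number of retained input points. All other memory and all computation are free.

For metric $k$-median with distances in $[1,2]$ and $\epsilon\le 1/48$, we give streams of $n=\Theta(k\epsilon^{-2}\log\frac1\epsilon)$ points that require space $\Omega(k\epsilon^{-1}\log^2\frac1\epsilon)$ for a $(k,\epsilon)$-coreset. Yet every weighted subset of these streams has a $(k,\eta)$-coreset of size $O(k\eta^{-1}\log\frac1\epsilon)$ for all $\eta\le\epsilon$. The same holds for the $k$-means, Huber, Cauchy and Tukey functions. For $k\le\mathrm{poly}(1/\epsilon)$ the overhead is $\Omega(\log n)$, and we match it deterministically on all inputs with distances in $[1,2]$ that obey the same offline bound.

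For constant $\epsilon$ and $k=1$, we give a $\rho$-metric space, known to the algorithm, in which the overhead is $\Omega(\log\rho)$ with $\rho=n^{\Theta(1)}$.

**Keywords and phrases** Streaming, Coresets, Lower bounds, Merge-and-reduce

## 1 Introduction

An offline coreset construction chooses its points after reading the whole input. A streaming algorithm must discard most points before it knows what follows them. We ask how much space this costs.

If the offline size depends on the accuracy as $\epsilon^{-a}$, merge-and-reduce [3, 11] pays a factor of $O(\log^{a+1}n)$. Braverman, Feldman, Lang and Rus [6] reduced this overhead to $O(1)$ for sensitivity sampling in $\rho$-metric spaces with $\rho=O(1)$, and noted that their method is less general. For worst-case metric $k$-median, the offline lower bound of [7] leaves little room below their stated bound. Many spaces, however, have coresets far smaller than those produced by sampling. The natural improvement of [6] would be constant overhead relative to the *best* offline construction, whenever merge-and-reduce applies.

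We rule this out for algorithms that output retained input points. Theorem 4 gives an overhead of $\Omega(\log n)$ for metric 1-median at accuracy about $n^{-1/2}$. It also shows that this is optimal when distances lie in $[1,2]$, the exponent is $a=1$, and side information is free.

Theorem 5 gives an overhead of $\Omega(\log\rho)$ at constant accuracy, in a fixed space where every weighted input has coresets of size $O(S/\eta)$ for all $\eta$. At constant accuracy, no algorithm for its hard streams improves on sensitivity sampling by more than a doubly logarithmic factor.

To our knowledge, these are the first logarithmic separations between streaming and offline coreset size for randomized algorithms that may discard points, with constant success probability and an oblivious adversary.

## 2 Definitions

A *$\rho$-metric* on $\mathcal X$ is a symmetric function $D\ge0$ that vanishes on the diagonal and satisfies $D(x,z)\le\rho(D(x,y)+D(y,z))$. Input points come from a set $U\subseteq\mathcal X$ of *clients*, and the other points are *facilities*. A *query* is a nonempty set $C\subseteq\mathcal X$ of at most $k$ points. For a finitely supported $w:U\to[0,\infty)$, let
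$$\mathrm{COST}(w,C)=\sum_p w(p)D(p,C),\qquad D(p,C)=\min_{c\in C}D(p,c).$$
We identify a set with its unit weights.

**Definition 1 (Offline size).** A *$(k,\eta)$-coreset* of $w$ is a function $w'\ge0$, supported inside the support of $w$, with $\mathrm{COST}(w',C)\in(1\pm\eta)\mathrm{COST}(w,C)$ for every query $C$. Its size is the size of its support. We write $s_U(\eta)$ for the least $s$ such that every $w$ on $U$ has a $(k,\eta)$-coreset of size at most $s$.

**Definition 2 (Streaming space).** A stream $P=(p_1,\dots,p_n)$ consists of distinct clients of unit weight, and $n$ is known. When $p_i$ arrives, the algorithm learns its distance to every point of $\mathcal X$ and chooses a retained set $Q_i\subseteq Q_{i-1}\cup\{p_i\}$. It may remember anything else, but its output must be supported on $Q_n$. It *works in space $m$* if, with probability at least $1/2$, all $|Q_i|\le m$ and the output is a $(k,\epsilon)$-coreset of $P$.

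In lower bounds we may assume that $|Q_i|\le m$ always holds, by stopping an algorithm that would exceed $m$. The *overhead* is the ratio of the space to the offline size bound at accuracy $\epsilon$.

An $M$-estimator is a cost $D=\psi(d)$, where $d$ is a metric and $\psi(0)=0$.

**Lemma 3.** Let $D$ be symmetric on a finite set, zero on the diagonal and positive elsewhere.

1. Suppose that the nonzero values of $D$ lie in $[1,2]$, that $\psi$ is continuous on $[x_0,2x_0]$, and that $\psi(2x_0)\ge2\psi(x_0)>0$. Then $D$ is a multiple of $\psi(d)$ for a metric $d$.
2. In every case, $D$ is a multiple of $e^d-1$ for a metric $d$.

**Proof.** Distances that lie within a factor of 2 of each other satisfy the triangle inequality. For (1), the intermediate value theorem gives $d\in[x_0,2x_0]$ with $\psi(d)=\psi(x_0)D$. For (2), take $d=\ln(1+\Gamma D)$ with $\Gamma$ large. ∎

Part (1) applies with $x_0=1/4$ to the five estimators listed in [6]: $k$-median, $k$-means, Huber, Cauchy and Tukey.

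## 3 Our Techniques

The hard stream arrives in rounds of $R$ points. At each of $L$ levels $j$, a round is divided into $R/2^j$ cells, one of which is special. The identity of that cell stays hidden for $2^j$ rounds.

To have a good chance of holding a point from the special cell, an algorithm must keep about $R/2^j$ points for $2^j$ rounds. Each level therefore occupies about $R$ points of space, and protecting most levels takes $\Omega(RL)$.

Losing one level causes a relative error of only about $\epsilon/L$. An offline construction can afford such errors on the cells that are still hidden, and it can store the disclosed ones exactly. A streaming algorithm cannot recover a lost cell, so its errors add up over the levels. Our main task is to keep the offline size small for *every* reweighting of the input, including those that omit the points which disclose the special cells.

For the matching algorithm, a reduce step does not choose new weights immediately. It records exponentially many weight changes of small error, and the choice among them is made later, one coordinate at a time. A heavy point waits until it has taken part in many steps, and then uses them to move in one direction. Points of all weights can thus share one buffer.

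## 4 Related Work

Table 1 lists the closest bounds on the overhead.

**Table 1** Streaming space relative to offline size.

| Setting | Algorithms | Overhead | Paper |
|---|---|---|---|
| Any construction of size $S\epsilon^{-a}$ | merge-and-reduce | $O(\log^{a+1}n)$ | [3, 11] |
| Sensitivity sampling, $\rho=O(1)$ | randomized | $O(1)$ | [6] |
| Quantiles | deterministic, comparison-based | $\Theta(\log\epsilon n)$ | [9, 10] |
| Quantiles | randomized | $O(\log\log\frac1\epsilon)$ | [12] |
| 1-median, distances in $[1,2]$, $a=1$, $\epsilon\approx n^{-1/2}$ | Definition 2 | $\Theta(\log n)$ | Theorem 4 |
| $\rho$-metric 1-median, $a=1$, constant $\epsilon$ | Definition 2 | $\Omega(\log\rho)$ | Theorem 5 |

**Lower bounds.** The closest result is that of Cormode and Veselý [9]. Their adversary reacts to the algorithm, and randomization removes almost all of their gap [12]. The bounds of [1] concern adaptive adversaries. The $\Omega(k\epsilon^{-2}\log n)$ bound of [16] concerns online coresets, which must serve every prefix and so cannot discard old points.

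**Streaming.** For Euclidean clustering, the dependence on $n$ was reduced to $\mathrm{poly}(\log\log n)$ in [8] and has since been removed; see [15]. These works count machine words, and [15] re-encodes points approximately. Our lower bounds count whole points, as in [6], and make no claim about the bit complexity of arbitrary sketches.

**Borrowed ideas.** A single hidden cell is an instance of the index problem [13]. Lower bounds that add over time scales appear in [5, 9]. Lemma 11 uses the pigeonhole argument of Beck's partial coloring method [2]. Lemma 13 is a real-valued form of the non-redundancy obstruction to sparsification; see [4]. Sensitivity sampling is due to [14], and Section 5.5 uses the deletion rule described in [6].

### 4.1 Merge and Reduce Tree

Merge-and-reduce keeps $O(\log n)$ coresets of accuracy $\Theta(\epsilon/\log n)$. Each is computed from a reweighted subset of the stream $P$, so the space is $O(s_P(\Theta(\epsilon/\log n))\log n)$. This is why Definition 1 ranges over all weights. Our instances satisfy everything that merge-and-reduce requires, and it solves them with overhead $O(\log^2n)$.

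## 5 Streaming Bounds

We now state our results in the model of Definition 2. All implied constants are absolute, and the random inputs do not depend on the algorithm.

**Theorem 4 (Main Theorem).** Let $k\ge1$ and $0<\epsilon\le1/48$, and consider finite metrics whose nonzero distances lie in $[1,2]$.

1. There is a random such metric, with a stream $P$ of $n=\Theta(k\epsilon^{-2}\log\frac1\epsilon)$ points, on which every algorithm needs space $\Omega(k\epsilon^{-1}\log^2\frac1\epsilon)$. In every outcome, $s_P(\eta)=O(k\eta^{-1}\log\frac1\epsilon)$ for all $\eta\le\epsilon$.
2. Given $S$ such that $s_P(\eta)\le S/\eta$ for all $\eta\le\epsilon$, a deterministic algorithm maintains a $(k,\epsilon)$-coreset of every prefix of $P$ in space $O(k+S\epsilon^{-1}\log\frac n\epsilon)$.

The two parts match for $k\le\mathrm{poly}(1/\epsilon)$. By Lemma 3, part (1) holds for all five estimators of [6].

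**Theorem 5.** Let $0<\epsilon<1/3$.

1. Let $k=1$, let $L\ge6$ be an integer, and put $S=L2^L$. There is a fixed finite $8^L$-metric space with $s_U(\eta)=O(S/\eta)$ for all $\eta\in(0,1)$. It has a random stream of $n\le8^L/\epsilon$ clients on which every algorithm needs space $\Omega(SL/\epsilon)$. The queries induce at most $N$ cost functions on this stream, where $N\ge n$ and $\log N=O(L\log\frac L\epsilon)$.
2. For any $D$ and $k$, let $P$ be a fixed stream of at most $N$ points on which the queries induce at most $N$ cost functions, where $N\ge2$ is known. Then sampling with exact sensitivities works in space $O(s_P(\epsilon)\epsilon^{-2}\log N)$.

For constant $\epsilon$, the worst overhead in terms of $N$ is therefore between $\Omega(\log N/\log\log N)$ and $O(\log N)$. By Lemma 3, the cost in part (1) is an $M$-estimator with $\psi(x)=e^x-1$. We do not prove Theorem 4(2) for unbounded distance ratios, and neither upper bound is claimed to be efficient in time or auxiliary memory.

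Section 5.1 sets up the tools for both lower bounds, which are proved in Sections 5.2 and 5.3. Sections 5.4 and 5.5 prove the upper bounds.

### 5.1 Hidden Cells

Fix integers $r\ge L\ge1$ and $b\ge1$, and put $T=2^L$ and $R=2^r$. A *schedule* has $2T$ rounds. Round $t$ consists of the points $(t,x)$ for $0\le x<R$. For $0\le j<L$, divide $\{0,\dots,R-1\}$ into $2^{r-j}$ intervals of length $2^j$, called the *cells of level $j$*.

A *key* is a string $y$ of $Lb+r$ bits. Its *block $j$* consists of bits $jb+1,\dots,(j+1)b$. Let $I_j(y)$ be the cell of level $j$ whose number is given by bits $jb+1,\dots,jb+r-j$.

Each round $v\le T$ receives an independent uniform key $y_v$. Block $j$ of $y_v$ is *public* from round $v+2^j$ onward. The $TL$ pairs $(v,j)$ are called *slots*. A slot is *hit* if the final retained set contains a point $(v,x)$ with $x\in I_j(y_v)$.

**Lemma 6.** Suppose that, for each $t$, the algorithm's view through round $t$ depends on the keys only through the blocks public in round $t$. Let $m_t$ be the number of points of the schedule retained at the end of round $t$. Then the expected number of hit slots is at most $\frac2R\sum_{t=1}^{2T}\mathbb E[m_t]$.

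**Proof.** Let $q(v,j)$ be the number of points of round $v$ retained at the end of round $v+2^j-1$. At that time only the first $jb$ bits of $y_v$ are public. Hence $I_j(y_v)$ is uniform and independent of the retained set. Since discarded points never return,
$$\Pr[(v,j)\text{ is hit}]\le 2^j\,\mathbb E[q(v,j)]/R.$$

At the end of any round $t$ with $\lfloor2^{j-1}\rfloor\le t-v<2^j$, at least $q(v,j)$ points of round $v$ are retained. There are at least $2^{j-1}$ such rounds, and different $j$ give disjoint ranges. Therefore $\sum_{v,j}2^{j-1}q(v,j)\le\sum_t m_t$. Summing over the slots completes the proof. ∎

**Lemma 7.** Let $\epsilon<1/3$. Suppose that $D(q,C)=D(q,C_0)$ for every retained point $q$, and that $\mathrm{COST}(P,C)\ge(1+3\epsilon)\mathrm{COST}(P,C_0)>0$. Then no weighting of the retained points is a $(k,\epsilon)$-coreset of $P$.

**Proof.** Any weighting gives $C$ and $C_0$ the same cost, but $(1-\epsilon)(1+3\epsilon)>1+\epsilon$. ∎

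Both offline constructions use the following standard grouping.

**Lemma 8.** Let a finite set of total weight $W$ be divided into linearly ordered classes, and let $\gamma>0$. It can be partitioned into at most $2W/\gamma+1$ groups of consecutive classes, each of which is a single class or has weight at most $\gamma$. Under any nonnegative reweighting that preserves the group weights:

1. the weight of every interval of classes changes by at most $2\gamma$;
2. if $\gamma=\eta W/2$ with $\eta\le1$, the weight of the complement of every class changes by a factor within $1\pm\eta$.

**Proof.** Start each group with the next class, and extend it while its weight stays at most $\gamma$. Any two consecutive groups together weigh more than $\gamma$, which gives the count.

An interval splits at most two groups, and a split group weighs at most $\gamma$. This proves (1). In (2), a class that is alone in its group is preserved exactly. Any other class changes by at most $\gamma$, and its complement weighs at least $W/2$. ∎

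### 5.2 Lower Bound in Metric Spaces

We prove Theorem 4(1). Let $L=\lfloor\log_2\frac1{24\epsilon}\rfloor$, let $R$ be the largest power of two not exceeding $L/(24\epsilon)$, and let $b=r$. Note that $R\ge T$.

Take $k$ independent schedules, and write their points as $(i,t,x)$ with $i\le k$. The stream presents round 1 of every schedule, then round 2 of every schedule, and so on. Its length is $n=2kTR$.

There is a facility $c$ for every choice of a schedule $i$, keys $y'_1,\dots,y'_T$, and sets of levels $J_1,\dots,J_T$. Let $\tau(c)\le 2T$ be the last round in which all public blocks of schedule $i$ agree with the keys of $c$. For $t\le\min(\tau(c),T)$, define
$$D((i,t,x),c)=1+\sum_{j\in J_t}2^{-j-1}\,\mathbf 1[x\in I_j(y'_t)].\tag{1}$$
The remaining clients of schedule $i$ are at distance 1 from $c$. All other pairs of distinct points are at distance 2.

The nonzero distances lie in $[1,2]$, so $D$ is a metric. Whether $t\le\tau(c)$ depends only on the blocks public in round $t$, so Lemma 6 applies to each schedule.

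**Lemma 9.** For all keys and all $\eta\le\epsilon$, we have $s_P(\eta)=O(kL/\eta)$.

**Proof.** Given $w$, keep its $k$ heaviest points unchanged, and let $W$ be the weight of the others. Every query costs at least $W$, and we may assume $W>0$.

Order the other points of the support by $(i,t,x)$, and apply Lemma 8 with singleton classes and $\gamma=\eta W/(2kL)$. Subdivide the groups at the boundaries between schedules, and at both ends of each of the $kTL$ special cells $I_j(y_v)$. Move the weight of each group to one of its points. The resulting size is $O(kL/\eta+kTL)$, which is $O(kL/\eta)$ because $T\le1/\epsilon$.

The *oscillation* of a function on a group is its maximum minus its minimum there. We bound the sum, over all groups, of the oscillations of $D(\cdot,c)$.

If $c$ is a client, this sum is at most 2. If $c$ is a facility, consider the term of (1) that belongs to a slot $(v,j)$ with $v\le\tau(c)$.

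- If $v+2^j\le\tau(c)$, then $y'_v$ and $y_v$ have the same block $j$. Since $b=r$, this gives $I_j(y'_v)=I_j(y_v)$. The term is constant on every group.
- Otherwise $\tau(c)-2^j<v\le\tau(c)$. There are at most $2^j$ such slots at level $j$. Each term has oscillation $2^{-j-1}$ on at most two groups, and is constant on the rest.

The sum for a facility is thus at most $L$.

The oscillation of a minimum is at most the sum of the oscillations. A group with nonzero oscillation has at least two points, so it weighs at most $\gamma$. The error on any query is therefore at most $2kL\gamma=\eta W$. ∎

Now consider an algorithm with space $m\le kRL/32$. By Lemma 6, summed over the schedules, the expected number of hit slots is at most $4Tm/R\le kTL/8$. With probability at least $3/4$, at least $kTL/2$ slots are not hit.

In that event, let $C$ contain one facility for each schedule. This facility has the true keys, and its set $J_v$ consists of the levels $j$ for which $(v,j)$ is not hit. Let $C_0$ be the same query with every $J_v$ empty.

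Every retained point is at distance 1 from both queries, and $\mathrm{COST}(P,C_0)=n$. Each slot that is not hit adds $2^j\cdot2^{-j-1}=1/2$ to the cost of $C$. Hence
$$\mathrm{COST}(P,C)\ge n+\frac{kTL}4=\Big(1+\frac L{8R}\Big)n\ge(1+3\epsilon)n.$$
By Lemma 7 the algorithm fails. Since $kRL=\Omega(k\epsilon^{-1}\log^2\frac1\epsilon)$, Theorem 4(1) follows.

### 5.3 Lower Bound in a Fixed Space

We prove Theorem 5(1). Let $R$ be the largest power of two not exceeding $TL/(18\epsilon)$. Then $R\ge T$, and we set $b=r-L+2$.

A client is a triple $p=(t,x,\pi)$, where $(t,x)$ is a point of the schedule and $\pi$ assigns an arbitrary $b$-bit string to every slot $(v,j)$ with $v+2^j\le t$. A facility is a triple $c=(v,y,J)$ consisting of a round $v\le T$, a key and a set of levels. Define
$$D(p,c)=\frac1T+\mathbf 1[t=v]+\sum_{j\in J}\frac T{2^j}\,\mathbf 1[t=v,\ x\in I_j(y)]+2T\,e(p,c),\tag{2}$$
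where $e(p,c)$ counts the levels $j$ for which $\pi(v,j)$ is defined and differs from block $j$ of $y$. We call the summands indexed by $J$ the *cell terms*.

All other pairs of distinct points are at distance 1. The nonzero distances lie in $[1/T,3TL]$, so $D$ is a $\rho$-metric with $\rho=3T^2L\le8^L$.

**Lemma 10.** For all $\eta\in(0,1)$, we have $s_U(\eta)=O(TL/\eta)$.

**Proof.** Let $w$ have total weight 1, and let $W_t$ be the weight of round $t$. We list $O(TL/\eta)$ sets of clients such that preserving their weights gives a $(1,5\eta)$-coreset. By Carathéodory's theorem for cones, the weights of any $d$ sets can be preserved by nonnegative weights on at most $d$ points of the support of $w$. Rescaling $\eta$ then proves the lemma.

Let $t^*$ be the largest $t$ such that rounds $t,\dots,2T$ have total weight at least $1/T$. Let $E$ be the set of clients in those rounds. For each slot with $v+2^j\le t^*$, let $\beta(v,j)$ be a value of $\pi(v,j)$ of largest weight in $E$.

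Call a facility $(v,y,J)$ *plausible* if block $j$ of $y$ equals $\beta(v,j)$ whenever $v+2^j\le t^*$. Any other value of a block disagrees with at least half the weight of $E$. By (2), an implausible facility therefore costs at least 1.

For $v\le\min(t^*,T)$, let $h(v)$ be the number of levels $j$ with $v+2^j\le t^*$. For each $h\in\{0,\dots,L\}$, at most $2^h$ rounds have $h(v)=h$. Hence
$$\sum_v2^{-h(v)}\le L+1.\tag{3}$$

We preserve the weights of the following sets. In (c)–(e), the classes are the values of $(t,x)$ in lexicographic order.

- **(a)** Every round.
- **(b)** The groups of Lemma 8(2) for all clients, with singleton classes. Also, for each slot, the groups of Lemma 8(2) for the clients on which $\pi(v,j)$ is defined, with its values as classes.
- **(c)** The groups of Lemma 8 for all clients, with $\gamma=\eta/T$.
- **(d)** The groups for the clients in rounds after $t^*$, with $\gamma=\eta/T^2$.
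- **(e)** For each $v\le\min(t^*,T)$ with $W_v>0$, the groups for round $v$, with $\gamma=\eta W_v2^{h(v)}/T$.
- **(f)** For each $v\le\min(t^*,T)$ and $j<h(v)$, every cell $I_j(y)$ of round $v$ that belongs to a plausible facility $(v,y,J)$.

*Number of sets.* Items (a)–(d) contribute $O(TL/\eta)$ sets, since the rounds after $t^*$ weigh less than $1/T$. By (3), so does (e).

In (f), write $h=h(v)$. Plausibility fixes the first $hb$ bits of $y$, so round $v$ contributes at most
$$\sum_{j<h}\big(1+2^{r-j-(h-j)b}\big)\le L+2^{r-h}\sum_{i\ge1}2^{-(b-1)i}\le L+T2^{-h}$$
sets. By (3), the total is $O(TL)$.

*Error.* A center at a client costs the weight of all other clients, which (b) preserves within $1\pm\eta$.

For a facility $(v,y,J)$, item (a) preserves the first two terms of (2) exactly, and (b) preserves the last term within $1\pm\eta$. The coefficients of the cell terms sum to less than $2T$. We apply Lemma 8(1) in three cases.

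- If the facility is implausible, (c) bounds the error of the cell terms by $4\eta$, and the cost is at least 1.
- If $v>t^*$, then (d) bounds the error by $4\eta/T$, and the cost is at least $1/T$.
- Otherwise, (f) preserves the levels $j<h(v)$ exactly. The remaining coefficients sum to less than $2T2^{-h(v)}$, so (e) bounds the error by $4\eta W_v$. The cost is at least $W_v$.

The total relative error is at most $5\eta$. ∎

The hard stream presents one schedule, and each point carries the true public blocks as its $\pi$. Its length is $n=2TR\le8^L/\epsilon$, and Lemma 6 applies.

Let $m\le RL/32$. As in Section 5.2, with probability at least $3/4$ at most half the slots are hit. Then some round $v$ has a set $J$ of at least $L/2$ levels that are not hit.

The facilities $(v,y_v,\emptyset)$ and $(v,y_v,J)$ agree on every retained point. The first costs $3R$, and the second costs
$$3R+T|J|\ge3R+TL/2\ge(1+3\epsilon)\,3R.$$
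By Lemma 7 the algorithm fails, so the space must be $\Omega(RL)=\Omega(SL/\epsilon)$.

Finally, the queries induce at most $N=T\,2^{Lb+r+L}+n+1$ functions on the stream, and $b=O(\log\frac L\epsilon)$. This proves Theorem 5(1).

### 5.4 Streaming Algorithm

We prove Theorem 4(2), assuming $n\ge2$. Write $s=s_P$ and set $\delta=\epsilon/(102400\ln n)$. Since $s$ is non-increasing,
$$\sum_{i\ge0:\,2^i\delta<1}s(2^i\delta)\le H:=\Big\lceil\frac{2S}\delta+\frac S\epsilon\Big(1+\log_2\frac1\epsilon\Big)\Big\rceil.$$
Note that $H\ge\ln n$, because $S/\epsilon\ge s(\epsilon)\ge1$. The algorithm uses space $m=c_0(H+k)$, for a sufficiently large absolute integer $c_0\ge6400$.

**Lemma 11.** Let $Q\subseteq P$ have $m$ points, and let $a_p\in[0,2\ln n]$ for $p\in Q$. There is a set $Z\subseteq\{-1,0,1\}^Q$ of at least $2^{m/2}$ vectors, in which each coordinate is confined to two consecutive integers, such that every $z\in Z$ and every query $C$ satisfy
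$$\sum_pz_p=0,\qquad\Big|\sum_pa_pz_p\Big|\le1,\qquad\Big|\sum_pz_pD(p,C)\Big|\le8\delta m.$$

**Proof.** Use the seminorm $\|z\|=\max_C|\sum_pz_pD(p,C)|/(2m)$. For $A\subseteq Q$, let $K(A)$ be the set of nonnegative vectors supported in $A$ with seminorm at most 1. Its diameter is at most 1, because costs are nonnegative.

Let $\mathcal N(A,\eta)$ be the least number of sets of diameter at most $\eta$ that cover $K(A)$. For $\eta<1$, let $M(\eta)$ be the maximum of $\mathcal N(I,\eta)$ over $I\subseteq Q$ with $|I|\le s(\eta)$. For $\eta\ge1$, let $M(\eta)=1$.

Taking a coreset places each vector of $K(A)$ within $\eta$ of $2K(I)$, for some $I\subseteq A$ with $|I|\le s(\eta)$. Thus, for $\eta<1$,
$$\mathcal N(A,4\eta)\le\binom{|A|}{\le s(\eta)}M(\eta).\tag{4}$$
It follows that $\mathcal N(I,8\eta)\le2^{|I|}M(2\eta)$; when $2\eta\ge1$ this is trivial. By the standard volume bound, a set of diameter $8\eta$ in dimension $|I|$ is covered by $33^{|I|}$ sets of diameter $\eta$. Therefore $M(\eta)\le66^{s(\eta)}M(2\eta)$, and iterating gives $M(\delta)\le66^H$.

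Every indicator vector $\mathbf 1_A$ lies in $K(Q)$. Classify the $2^m$ sets $A\subseteq Q$ by the size $|A|$, by $\lfloor\sum_{p\in A}a_p\rfloor$, and by a covering set of diameter $4\delta$ that contains $\mathbf 1_A$. By (4), the number of classes is at most
$$(m+1)(2m\ln n+1)(em/H)^H66^H,$$
which is at most $2^{m/2}$ when $c_0$ is large. Choose a largest class and a member $A_0$ of it. Let $Z$ consist of the vectors $\mathbf 1_A-\mathbf 1_{A_0}$ for $A$ in that class. ∎

#### 5.4.1 Overview of the algorithm

We call such a set $Z$ a *menu*. When a menu is opened, all of its $m$ coordinates are undecided. Deciding a coordinate means choosing its value and deleting the vectors that disagree.

**Algorithm 1.** On the arrival of $p_i$:

1. Add $p_i$ to $Q$ with $w(p_i)=1$.
2. While $|Q|=m$:
   - Open a menu on $Q$ with $a_p=\ln w(p)$.
   - Settle, one at a time, each $p\in Q$ that is undecided in exactly $w(p)$ menus.
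   - Remove the points of weight 0 from $Q$.
3. On a copy of the state, settle every point of $Q$ and output the resulting weights.

To *settle* $p$, consider the menus in which it is undecided. Call such a menu *free* if each of the two values of $z_p$ is taken by at least $1/8$ of its remaining vectors. In the menus that are not free, choose the majority value. In the free menus, choose either the lower value in all of them or the higher value in all of them. Take the option that maximizes $|g|$, where $g$ is the sum of all the chosen values, and add $g$ to $w(p)$.

A point is never undecided in more than $w(p)$ menus. Hence $|g|\le w(p)$, and the weights remain nonnegative integers. If $F$ of the menus are free, the two options for $g$ differ by $F$, so $|g|\ge F/2$.

#### 5.4.2 Proof of correctness

**Lemma 12.** Whenever $i$ points have arrived and $B$ menus have been opened, $Bm\le6400\,i\ln n$.

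**Proof.** We use induction on $B$. The bound for $B-1$ shows that all weights are at most $1+n\ln n\le n^2$ when menu $B$ is opened, so Lemma 11 applies to it.

Settle every point on a copy of the state. Each menu is reduced to one vector, and the weights are then $\mathbf 1$ plus the sum of these $B$ vectors. In particular, the weights total $i$. The sums below range over all settlements, including these last ones. For each settlement, $w$ is the weight just before it, and $F$ and $g$ are as above.

A free decision keeps at least $1/8$ of a menu, and any other decision keeps at least $7/8$. A menu with $f$ free decisions thus satisfies $1\ge2^{m/2}8^{-f}(7/8)^m$, which gives $f\ge m/10$. Therefore $\sum F\ge Bm/10$.

In a settlement from Step 2, $w$ equals the number of coordinates decided. In one of the last settlements, $w$ is at most that number plus the final weight of the point. Therefore $\sum w\le Bm+i$.

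Let $\phi(u)=u\ln u$, with $\phi(0)=0$. For $|g|\le w$,
$$\phi(w+g)-\phi(w)\ge(1+\ln w)g+\frac{g^2}{4w}.$$
The left sides sum to at most $i\ln n$, since points start with $\phi(1)=0$ and the final weights total $i$.

The weight of a point does not change while it is undecided in a menu. We can therefore regroup the linear terms by menu, and each menu contributes $\sum_p(1+a_p)z_p\ge-1$. By Cauchy–Schwarz,
$$i\ln n+B\ \ge\ \sum\frac{F^2}{16w}\ \ge\ \frac{(Bm/10)^2}{16(Bm+i)}.$$
If $Bm<i$, the claim is immediate. Otherwise the right side is at least $Bm/3200$, and $B\le Bm/6400$ gives the claim. ∎

Lemma 12 shows that Step 2 terminates. By Lemma 11, the output after $i$ points has error at most $8\delta mB\le\epsilon i/2$ on every query. If no menu has been opened, the output is exact. Otherwise $i\ge m\ge2k$, and every query costs at least $i-k\ge i/2$. This proves Theorem 4(2).

### 5.5 Bounding the Sensitivity

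We prove Theorem 5(2). Let $P_i$ be the prefix of length $i$. For $p\in P_i$, let $\sigma_i(p)$ be the maximum of $D(p,C)/\mathrm{COST}(P_i,C)$ over all queries, with $0/0=0$. This value is non-increasing in $i$.

**Lemma 13.** For every $i$, we have $\sum_{p\in P_i}\sigma_i(p)\le16\,s_P(1/2)$.

**Proof.** Write $\sigma=\sigma_i$, and ignore the points with $\sigma(p)=0$. Let $f_p$ be the cost function of a query attaining $\sigma(p)$, normalized to sum to 1 over $P_i$. Set $w(p)=1/\sigma(p)$, so that $w(p)f_p(p)=1$.

Put each $p$ in a set $A$ independently with probability $\sigma(p)/8$. The sum $\sum_{q\in A\setminus\{p\}}w(q)f_p(q)$ has mean at most $1/8$ and is independent of whether $p\in A$. Let $A'$ contain the points $p\in A$ for which this sum is at most $1/4$. By Markov's inequality, $\mathbb E|A'|\ge\sum_p\sigma(p)/16$.

Let $w'$ be a $(k,1/2)$-coreset of $w$ restricted to $A'$. The query $f_q$ forces $w'(q)\le\frac32\cdot\frac54w(q)$ for every $q\in A'$. If $w'(p)=0$ for some $p\in A'$, then $f_p$ has cost at most $15/32$ on the coreset, while its true cost is at least 1. This is impossible, so $|A'|\le s_P(1/2)$ in every outcome. ∎

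Set $\lambda=3\epsilon^{-2}\ln(16N^2)$. Give each point an independent uniform number $u(p)\in[0,1)$, and retain it while $u(p)<\lambda\sigma_i(p)$. The sensitivities are computed from the free side information. At the end, give each retained point the weight $1/\min(1,\lambda\sigma_n(p))$.

The estimate for a fixed query is unbiased, and each of its random terms is at most $1/\lambda$ times the true cost. By Bernstein's inequality, its relative error exceeds $\epsilon$ with probability at most $2e^{-\epsilon^2\lambda/3}\le1/(8N)$.

By Lemma 13 and a Chernoff bound, more than $32\lambda s_P(1/2)$ points are retained at a given time with probability at most $1/(8N)$. A union bound over the cost functions and the times gives success probability at least $3/4$. Since $s_P(1/2)\le s_P(\epsilon)$, Theorem 5(2) follows.
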